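# MISSING AT RANDOM, UNBIASED SCORES AND CONDITIONAL DEPENDENCE

Claude

*Autonomous unpublished manuscript*

Lu and Copas (2004) proved that, in a complete model, a missing data mechanism can be ignored without changing the likelihood only if it is missing at random (MAR). We ask when MAR follows from much less: that, throughout the model, the score ignoring the mechanism is unbiased, or the truth maximizes the expected ignoring log likelihood. Densities are assumed positive, and the mechanism does not vary with the response distribution. For models with free margins, which include log-linear models with all main effects, Gaussian graphical models with free mean and the nonparametric model, we find all mechanisms with unbiased score. We also determine exactly which of these models force MAR. MAR is forced, too, in every model containing an auto-model with all pairwise interactions. In particular, under any fixed mechanism that is not MAR, the ignoring maximum likelihood estimator of an unrestricted normal or multinomial distribution is inconsistent at almost every parameter value. Finally, bounded completeness is the exact condition for the original equivalence.

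**1. Introduction.** Incomplete data are commonly analysed by multiplying together the marginal densities of whatever was observed. We call the result the *ignoring likelihood*, since it leaves out the missing data mechanism (MDM). Its usual justification is the missing at random (MAR) condition of Rubin (1976), in the version that Seaman et al. (2013) call everywhere MAR. Under MAR the ignoring likelihood is proportional to the true one, and its maximizer is consistent under regularity conditions [Takai and Kano (2013)].

Lu and Copas (2004) proved a converse. They called an MDM *likelihood ignorable* (LIG) if the two likelihoods are proportional for almost every observation, and showed that LIG implies MAR when the response model is complete. LIG, however, is an identity for each pattern and each observed value separately. Consistency involves only an average, in which errors from different patterns may cancel. Their theorem therefore leaves open whether MAR is needed for consistency.

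At a single distribution it is not. Consistency holds under a weaker normalization condition, due to Kano (2014) and studied by Zou et al. (2026) and by Morikawa, Kano and Sugasawa (2026), who name it *completion-invariant missingness* (CIM). CIM agrees with MAR when there is one incomplete pattern, but can differ from it when there are two. Related conditions appear in Williams and Lagakos (1977) for censoring and in Jaeger (2005) for categorical data. In another direction, Mathur et al. (2026) characterize the validity of MAR analyses by a causal graph for the mechanism, under restrictions on context-specific independence. Here we keep the setting of Lu and Copas, in which one mechanism has to be ignorable throughout the model, and we impose no structure on the mechanism or its patterns.

Section 2 defines two weak kinds of ignorability, based on the expected score and the expected log likelihood. It also gives the exact condition for the theorem of Lu and Copas.

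Section 3 contains the main results. For models with free margins we characterize the mechanisms with unbiased score. Weak ignorability then turns out to be equivalent to MAR precisely when the model has a conditional dependence property that we call being linked. The equivalence also holds for models containing an auto-model with all pairwise interactions. Examples show that completeness cannot replace these hypotheses.

In Section 4 the characterization is made explicit for graphical models with free margins: the probability that a *connected* set of variables is missing must not depend on their values. Section 5 returns to CIM and lists what remains open.

**2. Missing data and three kinds of ignorability.** Let $V=\{1,\dots,k\}$ and $Y=(Y_v)_{v\in V}$. For $A\subseteq V$, write $y_A$ and $y_{-A}$ for the coordinates inside and outside $A$. The model $\mathcal F$ is a family of densities with respect to a product $\lambda=\bigotimes_v\lambda_v$ of $\sigma$-finite Borel measures on $\mathbb R$, none concentrated at one point. Except in Proposition 2.1, every $f\in\mathcal F$ is positive almost everywhere (a.e.). The marginal density of $Y_{-A}$ is written $f(y_{-A})$, and equals 1 when $A=V$. A function is *free of* $y_A$ if it agrees a.e. with a function of $y_{-A}$.

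Let $M$ be the random set of missing coordinates. The MDM is given by
$$\pi_A(y)=P(M=A\mid Y=y),\qquad A\subseteq V,$$
and is the same for every $f$. If it has its own distinct parameter $\psi$, our results apply to each value of $\psi$. Some of the $\pi_A$ may vanish.

DEFINITION 2.1. The MDM is MAR if each $\pi_A$ is free of $y_A$. It is LIG if, for each $A$, a single function $w_A(y_{-A})$ is a version of $E_f(\pi_A\mid y_{-A})$ for all $f\in\mathcal F$.

We shall work with the probability that all of a given set is missing,
$$\rho_S(y)=P(M\supseteq S\mid Y=y)=\sum_{A\supseteq S}\pi_A(y).$$
Since $\pi_A=\sum_{S\supseteq A}(-1)^{|S\setminus A|}\rho_S$, MAR holds if and only if every $\rho_S$ is free of $y_S$.

For $f,\tilde f\in\mathcal F$ and an $f$-integrable function $g$, put
$$Q(\tilde f,f)=E_f\sum_A\pi_A(Y)\log\frac{\tilde f(Y_{-A})}{f(Y_{-A})},\qquad B_f(g)=\sum_AE_f\{\pi_A\,E_f(g\mid Y_{-A})\}-E_fg .$$
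The first is the expected ignoring log likelihood ratio. It is well defined in $[-\infty,\infty)$, because each ratio has mean one. The second is the bias that results from replacing $g(Y)$ by its conditional mean given the observed coordinates.

An integrable function $s$ is a *score at* $f$ if there is a curve $f_t$ in $\mathcal F$, defined for small $|t|$ and with $f_0=f$, such that
$$\partial_t\log f_t(y_{-A})\big|_{t=0}=E_f(s\mid y_{-A})\quad\text{a.e., for every }A\subseteq V.$$
Then $E_fs=0$, and $B_f(s)$ is the mean of the corresponding ignoring score.

DEFINITION 2.2. The MDM is *consistency ignorable* (CIG) if $Q(\tilde f,f)\le0$ for all $f,\tilde f\in\mathcal F$. It is *score ignorable* (SIG) if $B_f(s)=0$ for every $f\in\mathcal F$ and every score $s$ at $f$.

CIG is the weak form of the inequality behind the consistency proof of Wald (1949). If it fails, then for some true density the ignoring likelihood of an i.i.d. sample favours a false density by an exponentially growing factor.

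In every model,
$$\text{MAR}\Rightarrow\text{LIG}\Rightarrow\text{CIG},\qquad \text{MAR}\Rightarrow\text{SIG}.\tag{2.1}$$
For the first implication take $w_A=\pi_A$. Under LIG the ratio $\tilde f(Y_{-M})/f(Y_{-M})$ has mean $\sum_AE_{\tilde f}\,w_A=\sum_AE_{\tilde f}\,\pi_A=1$, so Jensen's inequality gives CIG. Under MAR, $B_f(g)=\sum_AE_f(\pi_Ag)-E_fg=0$ for all $g$, which gives SIG.

The converse of the first implication can be settled by an elementary argument. Recall that $\mathcal F$ is *boundedly complete* if every bounded function with mean zero throughout $\mathcal F$ vanishes almost surely. This is strictly weaker than completeness [see Mattner (1993)].

PROPOSITION 2.1. *Let $\mathcal F$ be any family of densities, and read "a.e." as "almost surely under each member". Then every LIG mechanism is MAR if and only if $\mathcal F$ is boundedly complete.*

PROOF. Under LIG we may take $0\le w_A\le1$. Then $\pi_A-w_A$ is bounded and has mean zero throughout $\mathcal F$, so bounded completeness gives MAR. Conversely, suppose that $|h|\le1/2$, that $h$ has mean zero throughout $\mathcal F$, and that $h$ does not vanish almost surely. Put $\pi_V=1/2+h$ and $\pi_\emptyset=1/2-h$. This MDM is LIG, with $w_V=1/2$. It is not MAR, since $\pi_V$ is not constant. □

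**3. Necessary and sufficient conditions for SIG and CIG.** We first describe the models to be considered.

DEFINITION 3.1. The model has *free margins* if one of the following holds.

(F1) If $f\in\mathcal F$ and $a_1,\dots,a_k$ are positive Borel functions taking finitely many values, then the density proportional to $f(y)\prod_va_v(y_v)$ belongs to $\mathcal F$.

(F2) All members are nonsingular normal densities. If $N(\mu,K^{-1})$ belongs to $\mathcal F$, then so does $N\{\mu',(K+C)^{-1}\}$ for every $\mu'$ and every nonnegative diagonal matrix $C$.

Condition (F1) holds for every log-linear model on a finite table that includes all main effects, for the family of all positive densities, and for any family defined only by restrictions on conditional odds ratios. Condition (F2) holds for every Gaussian graphical model with free mean, including the unrestricted normal model. Models with free margins are complete. Under (F1) this is because indicators of rectangles are linear combinations of the weights, and under (F2) because the model contains a full normal location family.

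For nonempty $S\subseteq V$, we call a value of $y_{-S}$ a *context*. When $S=V$ there is one context, of measure one. We say that $f$ *splits* $S$ at a context if $S$ has a partition into nonempty sets $S_1,S_2$ such that $Y_{S_1}$ and $Y_{S_2}$ are independent under $f(\cdot\mid y_{-S})$. A singleton is never split. Let $D_S$ be the set of contexts at which $y_S\mapsto\rho_S(y)$ is not a.e. constant. Thus MAR says that every $D_S$ is null.

DEFINITION 3.2. A measurable set of contexts is *splitting* for $S$ if every $f\in\mathcal F$ splits $S$ at almost all of its points. The MDM is $\mathcal F$-MAR if $D_S$ is splitting for every nonempty $S$. The model is *linked* if all splitting sets are null.

The unrestricted normal, saturated multinomial and nonparametric models are linked; see Section 4.

For given $f$ and $g$, define
$$\Psi_S=\sum_{A\subseteq S}(-1)^{|S\setminus A|}E_f(g\mid Y_{-A}).$$
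These are alternating sums of the kind used by Hoeffding (1948), here without independence. Call $g$ a *tilting statistic* at $f$ if $f_t=fe^{tg}/E_fe^{tg}$ exists and lies in $\mathcal F$ for small $|t|$.

LEMMA 3.1. (a) *If the MDM is CIG or SIG, then $B_f(g)=0$ for every tilting statistic $g$ at $f$.*

(b) *For every integrable $g$,*
$$B_f(g)=\sum_{S\ne\emptyset}E_f(\rho_S\Psi_S),\qquad E_f(\rho_S\Psi_S)=E_f\{1_{D_S}(Y_{-S})\,\rho_S\Psi_S\}.\tag{3.1}$$

(c) *At a context where $f$ splits $S$ we have, for almost every $y_S$,*
$$\sum_{A\subseteq S}(-1)^{|A|}\log f(y_{-A})=0.\tag{3.2}$$
*If $g$ is a function of a single coordinate, then also $\Psi_S=0$ there.*

PROOF. (a) We have $f_t(y_{-A})/f(y_{-A})=E_f(e^{tg}\mid y_{-A})/E_fe^{tg}$. Hence $g-E_fg$ is a score, which settles the case of SIG. Under CIG, the conditional Jensen inequality gives
$$0\ge Q(f_t,f)\ge t\{B_f(g)+E_fg\}-\log E_fe^{tg}=tB_f(g)+O(t^2)$$
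for both signs of $t$.

(b) Möbius inversion gives $E_f(g\mid Y_{-A})=\sum_{S\subseteq A}\Psi_S$, where $\Psi_\emptyset=g$. Multiplying by $\pi_A$ and summing gives the first identity. The second holds because $E_f(\Psi_S\mid Y_{-S})=0$ for nonempty $S$.

(c) The logarithm of $f(y_{-A})$ is the sum of $\log f(y_{-S})$, a term depending on $A$ only through $A\cap S_1$, and a term depending on it only through $A\cap S_2$. Each has alternating sum zero. If $g=g(y_u)$, label the parts so that $u\notin S_2$. Then $E_f(g\mid y_{-A})$ does not depend on $A\cap S_2$, and its alternating sum vanishes too. □

The main difficulty is to exclude cancellation between the terms of (3.1). The next lemma does this.

LEMMA 3.2. *Let $\mathcal F$ have free margins. Suppose that $B_f(g)=0$ for all $f\in\mathcal F$ and all $g$ of the form $1_I(y_u)$, with $I$ a Borel set, in case* (F1), *or of the form $y_u$ in case* (F2). *Then the MDM is $\mathcal F$-MAR.*

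The proof is given in the Appendix.

THEOREM 3.1. *Let $\mathcal F$ be a family of positive densities with free margins.*

(a) *An MDM is SIG if and only if it is $\mathcal F$-MAR. Every CIG mechanism is $\mathcal F$-MAR.*

(b) *If $\mathcal F$ is linked, then MAR, LIG, CIG and SIG are equivalent.*

(c) *If $\mathcal F$ is not linked, then some MDM is both CIG and SIG but is neither MAR nor LIG.*

PROOF. (a) The functions in Lemma 3.2 are tilting statistics at every member. By Lemma 3.1(a), either CIG or SIG therefore implies $\mathcal F$-MAR.

Conversely, assume $\mathcal F$-MAR and let $s$ be the score of a curve $f_t$. For almost every $y$ with $y_{-S}\in D_S$, identity (3.2) holds simultaneously for $f_0$ and for $f_{1/n}$, for all large $n$. Taking difference quotients shows that the function $\Psi_S$ belonging to $s$ vanishes there. By (3.1), $B_{f_0}(s)=0$.

(b) In a linked model $\mathcal F$-MAR is the same as MAR. Now use (a) and (2.1).

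(c) Let $D$ be a splitting set for $S$ of positive measure. Choose $u\in S$ and a Borel set $I$ such that neither $I$ nor its complement is $\lambda_u$-null. Put $h(y)=\frac12 1_D(y_{-S})1_I(y_u)$ and
$$\pi_A=2^{-|S|}\{1+(-1)^{|A|}h\}\quad\text{for }A\subseteq S,$$
with $\pi_A=0$ otherwise. By (3.2), this MDM has the same function $Q$ as the MAR mechanism obtained by putting $h=0$. It is therefore CIG, and hence SIG by (a). It is not MAR, because $\pi_S$ depends on $y_u$. By Proposition 2.1 it is not LIG. □

The margins need not be free if the interactions can vary. Consider the auto-models of Besag (1974),
$$f_{\alpha,\beta}(y)\propto\exp\Big(\sum_v\alpha_vy_v+\sum_{u<v}\beta_{uv}y_uy_v\Big)\prod_vp_v(y_v),\tag{3.3}$$
where each $p_v$ is an arbitrary positive density with respect to $\lambda_v$. We say that $\mathcal F$ *contains a full auto-model* if there are $\varepsilon>0$ and nonzero numbers $b_{uv}$ with the following property: (3.3) defines a member of $\mathcal F$ whenever all $|\alpha_v|<\varepsilon$ and each $\beta_{uv}$ lies in the closed interval between $0$ and $b_{uv}$.

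Allowing interactions of one sign only brings in the auto-Poisson and auto-exponential models, as well as the Ising and normal models. Larger families, such as normal mixtures, are covered too.

LEMMA 3.3. *If $B_f(y_u)=0$ for every $u$ and every member $f$ of a full auto-model, then the MDM is MAR.*

This is also proved in the Appendix.

THEOREM 3.2. *If a family of positive densities contains a full auto-model, then MAR, LIG, CIG and SIG are equivalent.*

PROOF. Each $y_u$ is a tilting statistic at each member of the auto-model. Apply Lemma 3.1(a), Lemma 3.3 and (2.1). □

In the standard parametric cases, failure at one parameter value entails failure at almost all of them.

COROLLARY 3.1. *Let $\mathcal F$ be a Gaussian graphical model with free mean, or a log-linear model on a finite table with all main effects. Let $\theta\in\Theta$ be its minimal natural parameter, and consider i.i.d. sampling.*

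(a) *If the MDM is not $\mathcal F$-MAR, then Lebesgue almost every true value $\theta$ has a neighbourhood which, almost surely for all large $n$, contains no root of the ignoring likelihood equation.*

(b) *If the MDM is MAR and $\pi_\emptyset>0$ a.e., then every neighbourhood of every true value contains such a root, almost surely for all large $n$.*

PROOF. Let $T$ be the canonical statistic. The ignoring score of one observation at $\eta\in\Theta$ is $U(\eta)=E_\eta(T\mid y_{-A})-E_\eta T$, evaluated at $A=M$. Thus $E_\theta U(\theta)=B_\theta(T)$.

This is a real analytic function on the open convex set $\Theta$. For a finite table that is clear. In the normal case it is a finite sum of terms $E_\theta\{\pi_A(Y)\,m(Y)\}$, with $m$ a monomial, whose coefficients are rational in $\theta$ and have no poles in $\Theta$.

The statistics in Lemma 3.2 are affine functions of $T$. In case (a), therefore, $B_\theta(T)$ is not identically zero, and its zero set is null. Take $\theta$ outside this set. On a compact ball about $\theta$, $U(\eta)$ is continuous in $\eta$ and bounded by a multiple of $1+|Y|^2$. If the ball is small, $E_\theta U(\eta)$ stays away from zero on it. The uniform strong law of large numbers gives (a).

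In case (b), the ignoring likelihood ratio of $\eta\ne\theta$ to $\theta$ has mean one and is not constant, so $Q(f_\eta,f_\theta)<0$. Apply the uniform strong law to the log likelihood on a small closed ball about $\theta$. Eventually its value at the centre exceeds all its values on the boundary, so it has an interior maximum. □

The first of two examples shows how little may be lost when MAR fails in a complete model that is not linked.

EXAMPLE 3.1. Let $Y\sim N(\mu,I_2)$, $\mu\in\mathbb R^2$, and let $\pi_A=\frac14\{1+(-1)^{|A|}h(y)\}$ with $|h|\le1$. Each coordinate is observed with probability $1/2$, whatever the value of $Y$. The ignoring estimator $\hat\mu$ consists of the means of the available values, and is consistent for every $h$.

Take $h=\tanh y_1$, so that MAR and LIG fail. Let $n_v$ count the observed values of $Y_v$, and put $Z_v=\sqrt{n_v}(\hat\mu_v-\mu_v)$, using an independent standard normal variable if $n_v=0$. Then $Z_1\sim N(0,1)$. Since $Y_2$ is independent of $(Y_1,M)$, the variable $Z_2$ is standard normal and independent of $Z_1$. The ignoring likelihood ratio statistic thus equals a $\chi^2_2$ variable outside an event of probability at most $2^{1-n}$.

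The second shows that a model which is both complete and linked need not force MAR.

EXAMPLE 3.2. Let $Y$ be bivariate normal with free mean, unit variances and known correlation $1/2$. With $h(x)=\frac1{12}\tanh x$ evaluated at $y_1+y_2$, put
$$\pi_\emptyset=\tfrac14+3h,\qquad\pi_{\{1\}}=\pi_{\{2\}}=\tfrac14-2h,\qquad\pi_{\{1,2\}}=\tfrac14+h .$$
The covariance of $Y_1+Y_2$ with $Y_1-E(Y_1\mid Y_2)$ is $3/4$, and its covariance with $Y_1$ is $3/2$. Gaussian integration by parts gives $B_\mu(y_1)=(2\cdot\frac34-\frac32)E_\mu h'=0$, and likewise $B_\mu(y_2)=0$. The expected ignoring log likelihood is then a concave quadratic which is stationary at the true mean. The MDM is CIG but not MAR.

**4. Application to graphical models.** Let $G$ be an undirected graph on $V$. A set is *connected* if it is nonempty and induces a connected subgraph. We say that $\mathcal F$ *has graph* $G$ if

1. every member has the global Markov property for $G$ [Lauritzen (1996)];
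2. in some member, the two ends of each edge are dependent given almost every value of the remaining variables.

Gaussian graphical models have this property. So do hierarchical log-linear models, with their interaction graphs, and the family of all positive densities that are Markov for $G$. Write $\nu(M)$ for the number of connected components of the missing set.

THEOREM 4.1. *Let $\mathcal F$ be a family of positive densities with free margins and graph $G$.*

(a) *An MDM is SIG if and only if*
$$P(M\supseteq S\mid Y=y)\ \text{ is free of }y_S\text{ for every connected }S.\tag{4.1}$$

(b) *CIG implies* (4.1). *If $E\{\nu(M)\mid Y\}\le1$ a.e., then* (4.1) *implies CIG.*

(c) *The model is linked, and so CIG and SIG are each equivalent to MAR, if and only if $G$ is complete.*

PROOF. If $S$ is disconnected, the Markov property shows that every member splits $S$ at almost every context. Let $S$ be connected, and suppose that the member in condition 2 splits it on a set of positive measure. One fixed partition then works on a set of positive measure. Some edge crosses this partition, and its ends are conditionally independent for a nonnull set of values of the other variables. This contradicts condition 2. Hence connected sets have only null splitting sets. Theorem 3.1 now gives (a), (c) and the first part of (b).

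For the rest of (b), let $C$ be connected, let $\partial C$ be its set of neighbours outside $C$, and let $q_C(y)$ be the conditional probability that $C$ is a component of $M$. By inclusion and exclusion,
$$q_C=\sum_{A\subseteq\partial C}(-1)^{|A|}\rho_{C\cup A}.$$
Each $C\cup A$ is connected, so (4.1) makes $q_C$ free of $y_C$.

The Markov property gives $f(y_A\mid y_{-A})=\prod_Cf(y_C\mid y_{-C})$, where $C$ runs over the components of $A$. [Yang and Chen (2025) use such a decomposition to define imputation models.] Taking logarithms and averaging over $A$, we find
$$\sum_A\pi_A\log f(y_{-A})=\Big(1-\sum_Cq_C\Big)\log f(y)+\sum_Cq_C\log f(y_{-C}).$$
Now $\sum_Cq_C=E\{\nu(M)\mid Y=y\}\le1$. The weights on the right therefore define a MAR mechanism with the same function $Q$, and (2.1) gives CIG. □

The constant 1 in part (b) cannot be increased.

EXAMPLE 4.1. Let $G$ be the path with edges $\{1,2\}$ and $\{2,3\}$. Let $Y_1,Y_3\in\{0,1\}$ and $Y_2\in\{-1,1\}$, and let $\mathcal F$ consist of all positive Markov distributions. Delete $Y_1$ when $Y_3=0$, delete $Y_3$ when $Y_1=0$, and delete $Y_2$ when $Y_1=Y_3=1$. Adjacent variables are never missing together, and (4.1) holds.

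Under $f$ let the coordinates be independent, with $P(Y_1=1)=P(Y_3=1)=1/4$ and $Y_2$ uniform. For small $t$ the density
$$f_t(y)=f(y)\{1+ty_2(y_1-\tfrac14)\}\{1+ty_2(y_3-\tfrac14)\}$$
belongs to $\mathcal F$. Considering the four values of $(Y_1,Y_3)$ gives
$$Q(f_t,f)=\tfrac1{16}\log\big(1+\tfrac9{16}t^2\big)+\tfrac3{16}\log\big(1-\tfrac1{16}t^2\big)=\tfrac3{128}t^2+O(t^4).$$
The MDM is thus SIG but not CIG. Now use it with probability $\varepsilon$, and otherwise delete all three variables. Then (4.1) still holds, $Q$ is multiplied by $\varepsilon$, and $E\{\nu(M)\mid Y\}\le1+\varepsilon$.

**5. Remarks.**

REMARK 5.1. CIM at $f$ is the identity $\sum_AE_f(\pi_A\mid Y_{-A})=1$, which is equivalent to $B_f(g)=0$ for all integrable $g$. Morikawa, Kano and Sugasawa (2026, Proposition 1) construct CIM mechanisms that are not MAR from a perturbation centred under the true distribution. The proof of Corollary 3.1 shows that some such tuning is unavoidable. Whatever its patterns, a fixed mechanism that is not MAR can satisfy CIM for only a null set of normal distributions, or of positive multinomial distributions.

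REMARK 5.2. In smaller models consistency does not require CIM. With $h=\tanh y_1\tanh y_2$ in Example 3.1,
$$\sum_AE_\mu(\pi_A\mid Y_{-A})=1+\tfrac14\prod_{v=1}^2(\tanh Y_v-E_\mu\tanh Y_v).$$
So CIM fails at every $\mu$, although $\hat\mu$ is always consistent.

REMARK 5.3. There is a simple analogue for coarse data [Heitjan and Rubin (1991)] on a finite space, with the model of all positive distributions $p$. Let $\kappa(z,y)$ be the probability of reporting the set $z\ni y$. The argument of Lemma 3.1(a), applied to the indicator of a point $y$, shows that CIG or SIG gives
$$\sum_{z\ni y}\frac{\sum_{x\in z}\kappa(z,x)p_x}{\sum_{x\in z}p_x}=1 .$$
By homogeneity this is an identity of rational functions. No two denominators are proportional, so each divides its numerator. Hence $\kappa(z,\cdot)$ is constant on $z$, which is coarsening at random.

REMARK 5.4. Theorems 3.1 and 3.2 do not cover normal models with a constrained mean, or with a covariance structure such as compound symmetry. We have not determined whether Theorem 4.1(a) holds for every auto-model on an incomplete graph. For models with free margins that are not linked, we have characterized SIG, but CIG only in the setting of Theorem 4.1(b).

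## APPENDIX

PROOF OF LEMMA 3.2 UNDER (F1). Fix $f\in\mathcal F$. We show, by downward induction on $S$, that $f$ splits $S$ at almost every point of $D_S$. Assume this for all proper supersets of a nonempty set $S$.

For each $v\in S$ choose a refining sequence of finite partitions of $\mathbb R$ that generates the Borel sets. Disregard null cells, and start late enough that each partition has at least two cells. Fix one stage, with cells $I_{v1},I_{v2},\dots$, and put
$$a_v=\sum_ix_{vi}1_{I_{vi}},\qquad x_{vi}>0,\quad v\in S.$$
For $w\notin S$ let $a_w$ be any weight allowed in (F1). Fix $u\in S$ and take $g=1_{I_{u1}}(y_u)$. Let $\Psi^a_{S'}$ be computed under the reweighted density. The hypothesis and (3.1) give
$$\sum_{S'\ne\emptyset}\Gamma_{S'}=0,\qquad\Gamma_{S'}=\int\rho_{S'}\Psi^a_{S'}\,f\prod_{v\in V}a_v\,d\lambda.\tag{A.1}$$

We first isolate one term. Reweighting preserves splitting, so the induction hypothesis and Lemma 3.1(b), (c) give $\Gamma_{S'}=0$ for $S'\supsetneq S$. Let $\Delta$ be the product, over $v\in S$, of the second forward differences in $x_{v1}$ with step $\delta>0$. A conditional expectation given a set of variables that includes $Y_v$ does not involve $a_v$. So if $S'$ omits some $v\in S$, then $\Gamma_{S'}$ is affine in $x_{v1}$ and $\Delta\Gamma_{S'}=0$. For the same reason, $\Delta$ removes from $\Gamma_S$ every term of $\Psi^a_S$ with $A\ne S$.

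For bounded $\phi$ and a given context, define the polynomial
$$N_\phi(x)=\int\phi\,f\prod_{v\in S}a_v\,d\lambda_S,$$
and write $N=N_1$ and $\rho=\rho_S$. For almost every context the coefficients of $N$ are positive and finite. Applying $\Delta$ to (A.1) leaves
$$\int\Delta\Big(\frac{N_\rho N_g}{N}\Big)\prod_{w\notin S}a_w\,d\lambda_{-S}=0 .$$
The first factor is integrable, since $0\le N_\rho N_g/N\le N$. Every indicator is a difference of two allowed weights, so this factor integrates to zero over all rectangles and vanishes a.e. One null set of contexts serves for all stages and all rational $x$ and $\delta$. Outside it, divide by $\delta^{2|S|}$ and let $\delta\to0$. With $\partial_v=\partial/\partial x_{v1}$, we obtain the identity of rational functions
$$\Big(\prod_{v\in S}\partial_v^2\Big)\frac{N_\rho N_g}{N}=0.\tag{A.2}$$

Fix such a context at which $f$ does not split $S$. We claim that $N$ is irreducible at all late stages. It is homogeneous of degree one in each group of variables $(x_{vi})_i$, and its factors are homogeneous in each group. A nontrivial factorization would thus partition $S$ into two nonempty sets whose discretized variables are conditionally independent. For each of the finitely many partitions of $S$, this independence fails from some stage onwards, since otherwise $f$ would split $S$. This proves the claim.

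Multiply (A.2) by $N^{2|S|+1}$. Every resulting term is a polynomial multiple of $N$ except
$$(2|S|)!\;N_\rho N_g\prod_{v\in S}(\partial_vN)^2,$$
so $N$ divides this polynomial too. Here $N_g=x_{u1}\partial_uN$. The polynomial $N$ does not divide $x_{u1}$, because it involves $x_{u2}$. Nor does it divide any $\partial_vN$, which is nonzero and of smaller degree. Being irreducible, $N$ must divide $N_\rho$. Comparing degrees gives $N_\rho=cN$ for a constant $c$.

Thus, given the context, $\rho$ has the same conditional mean on every cell of the product partition, at every late stage. By martingale convergence $\rho$ is a.e. constant in $y_S$. The context therefore lies outside $D_S$, and the induction is complete. □

PROOF OF LEMMA 3.2 UNDER (F2). A normal density with precision matrix $K_0$ splits $S$, at one context or equivalently at all, exactly when $(K_0)_{SS}$ is block diagonal for a nontrivial partition of $S$. Suppose that some member does not split $S$. We must show that $\rho_S$ is free of $y_S$.

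Let $K_0$ be its precision matrix, and put $K=K_0+\operatorname{diag}(c)$ with $c\ge0$. Let $K_A^+$ be the $k\times k$ matrix with $(K_{AA})^{-1}$ in block $A\times A$ and zeros elsewhere. Under $N(\mu,K^{-1})$,
$$Y-E(Y\mid Y_{-A})=K_A^+K(Y-\mu),$$
and $K(Y-\mu)$ is the score for $\mu$. With $\varphi_K$ the $N(0,K^{-1})$ density, the hypothesis becomes
$$\sum_AK_A^+\nabla(\pi_A*\varphi_K)(\mu)=0\qquad\text{for all }\mu .$$
The Fourier transform of $\varphi_K$ has no zeros, so convolution with $\varphi_K$ is injective on tempered distributions. Consequently, for every smooth function $\chi$ of compact support,
$$\sum_AK_A^+x_A=0,\qquad x_A=\int\pi_A\nabla\chi\,dy .$$
The vectors $x_A$ do not depend on $c$. Let the $c_w$ with $w\notin S$ tend to infinity together. Block inversion gives $K_A^+\to K_{A\cap S}^+$, and so
$$\sum_{A\subseteq S}K_A^+\xi_A=0,\qquad\xi_A=\sum_{A':\,A'\cap S=A}x_{A'}.\tag{A.3}$$
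In particular $\xi_S=\int\rho_S\nabla\chi\,dy$.

The polynomial $d_A(c)=\det K_{AA}$ has total degree $|A|$, and degree one in each $c_v$ with $v\in A$. A nontrivial factorization of $d_S$ would therefore separate its variables into two nonempty groups. For $u$ and $v$ in different groups we would have
$$0=\frac{\partial^2\log d_S}{\partial c_u\,\partial c_v}=-\big[\{(K_{SS})^{-1}\}_{uv}\big]^2,$$
making $K_{SS}$, and hence $(K_0)_{SS}$, block diagonal. So $d_S$ is irreducible.

Let $\xi$ consist of the coordinates of $\xi_S$ in $S$. Clearing denominators in (A.3) shows that $d_S$ divides each entry of
$$\Big(\prod_{\emptyset\ne A\subsetneq S}d_A\Big)\operatorname{adj}(K_{SS})\,\xi .$$
These $d_A$ are nonzero and have degree less than $|S|$. The entries of $\operatorname{adj}(K_{SS})\xi$ also have degree less than $|S|$, so they must vanish. Hence $\xi=0$. Thus $\int\rho_S\,(\partial\chi/\partial y_v)\,dy=0$ for all $v\in S$ and all $\chi$, which means that $\rho_S$ is free of $y_S$. □

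PROOF OF LEMMA 3.3. Since $\alpha$ ranges over an open box, every member of the auto-model has finite moments of all orders. Limits below are justified by dominated convergence, using
$$e^{tz}\le1+e^{bz},\qquad|e^{tz}-1|\le|tz|(1+e^{bz})\qquad\text{for }t\text{ between }0\text{ and }b.\tag{A.4}$$

We show by upward induction on $|S|$ that $\rho_S$ is free of $y_S$. It is enough to show that it is free of each $y_v$ with $v\in S$. Fix such a $v$, and list $S$ as $v_1,\dots,v_m$ with $v_m=v$. Write $u=v_1$. Take the interactions to be nonzero between consecutive elements of the list and zero otherwise. Then $Y_S$ is a Markov chain, and each other coordinate is independent of all the rest.

Apply (3.1) with $g=y_u$. If $S'$ has an element outside $S$, conditioning on that coordinate has no effect, so $\Psi_{S'}=0$. Proper subsets of $S$ contribute nothing, by the induction hypothesis. Finally,
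$$\Psi_S=\sum_{O\subseteq S}(-1)^{|O|}E(Y_u\mid Y_O)=EY_u-E(Y_u\mid Y_v),$$
because the Markov property cancels the terms for $O$ and $O\cup\{v\}$ whenever $O$ is nonempty and omits $v$. Hence
$$\operatorname{Cov}\{E(\rho_S\mid Y_v),\,Y_u\}=0.\tag{A.5}$$
We shall deduce that, when $\beta=0$,
$$\operatorname{Cov}_{\alpha,0}(\rho_S,Y_v)=0\qquad\text{for all }\alpha\text{ in the box}.\tag{A.6}$$

For $m=1$ this is (A.5). For $m\ge2$, put $w=v_{m-1}$ and let $t$ be the interaction between $w$ and $v$. Hold the other parameters fixed, write $E_t$ for expectation, and put $r_t(Y_v)=E_t(\rho_S\mid Y_v)-E_t\rho_S$. Then $|r_t|\le1$, and $r_t\to r_0$ a.e. as $t\to0$. When $t=0$ the variable $Y_v$ is independent of the others, so (A.5) can be written
$$E_0\big\{r_t(Y_v)\,(Y_u-E_0Y_u)\,(e^{tY_wY_v}-1)\big\}=0 .$$
Dividing by $t$ and letting $t\to0$ gives
$$\operatorname{Cov}_0(Y_u,Y_w)\,\operatorname{Cov}_0(\rho_S,Y_v)=0 .$$

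The first factor is not zero. Indeed, for $j<m-1$ the conditional laws of $Y_{v_j}$ given $Y_{v_{j+1}}=y$ form a nondegenerate natural exponential family whose parameter is a nonzero multiple of $y$. Their likelihood ratios are strictly monotone, so this conditional expectation takes strictly monotone functions to strictly monotone functions. By iteration, $E_0(Y_u\mid Y_w)$ is strictly monotone on a set of full measure. Its covariance with $Y_w$ is therefore nonzero.

The second factor must then vanish. Letting the remaining interactions tend to zero gives (A.6).

Equation (A.6) says that $E_{\alpha,0}\,\rho_S$ does not depend on $\alpha_v$. With $\bar\rho=\int\rho_S\,p_v\,d\lambda_v$, it follows that $E_{\alpha,0}(\rho_S-\bar\rho)=0$ throughout the box. A natural exponential family whose parameter set contains an open box is complete [Lehmann and Romano (2005), Theorem 4.3.1]. Hence $\rho_S=\bar\rho$ a.e., and $\rho_S$ is free of $y_v$. □

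## REFERENCES

BESAG, J. (1974). Spatial interaction and the statistical analysis of lattice systems (with discussion). *J. Roy. Statist. Soc. Ser. B* **36** 192–236.

HEITJAN, D. F. and RUBIN, D. B. (1991). Ignorability and coarse data. *Ann. Statist.* **19** 2244–2253.

HOEFFDING, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

JAEGER, M. (2005). Ignorability for categorical data. *Ann. Statist.* **33** 1964–1981.

KANO, Y. (2014). Cited from the account in Morikawa, Kano and Sugasawa (2026), Sections 1 and 2.

LAURITZEN, S. L. (1996). *Graphical Models.* Oxford Univ. Press.

LEHMANN, E. L. and ROMANO, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer, New York.

LU, G. and COPAS, J. B. (2004). Missing at random, likelihood ignorability and model completeness. *Ann. Statist.* **32** 754–765.

MATHUR, M. B., ZHANG, W., SEAMAN, S., BHATTACHARYA, R. and SHPITSER, I. (2026). A mechanistic characterization of missingness at random. arXiv:2611.22022.

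MATTNER, L. (1993). Some incomplete but boundedly complete location families. *Ann. Statist.* **21** 2158–2162.

MORIKAWA, K., KANO, Y. and SUGASAWA, S. (2026). On ignorability beyond missing at random: Completion-invariant missingness for nonmonotone missing data. arXiv:2611.16278.

RUBIN, D. B. (1976). Inference and missing data (with discussion). *Biometrika* **63** 581–592.

SEAMAN, S., GALATI, J., JACKSON, D. and CARLIN, J. (2013). What is meant by "missing at random"? *Statist. Sci.* **28** 257–268.

TAKAI, K. and KANO, Y. (2013). Asymptotic inference with incomplete data. *Comm. Statist. Theory Methods* **42** 3174–3190.

WALD, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* **20** 595–601.

WILLIAMS, J. S. and LAGAKOS, S. W. (1977). Models for censored survival analysis: Constant-sum and variable-sum models. *Biometrika* **64** 215–224.

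YANG, Y. and CHEN, Y.-C. (2025). Markov missing graph: A graphical approach for missing data imputation. arXiv:2509.03410.

ZOU, Y., HU, H., KREMLING, G. and NÄF, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: A nonparametric maximum likelihood approach. arXiv:2608.10113.
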